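\documentclass[tbtags]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\Po{\operatorname{Po}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\ff{\bar f}
\newcommand\gb{\bar g}
\newcommand\GG{G_{\mathbb{Z}^2_N,p_d}}

\begin{document}

\title[A random graph coupled with a lattice: short proofs]
{Short proofs of the diameter bound and the mean-field transition
for a random graph coupled with a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random graph $\GG$ of Janson, Kozma, Ruszink\'o and Sokolov is obtained
from the torus grid $(\mathbb Z/N\mathbb Z)^2$ by joining each pair of vertices
at distance $d>1$, independently, with probability $p_d=c/(Nd)$, where $c>0$ is
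fixed. In this paper we give short, self-contained proofs of their two theorems.
The first says that the diameter is $\Theta(\log N)$, \emph{whp}. The second
identifies the critical probability of a non-monotone bootstrap percolation with
threshold $k\le5$ in mean-field approximation. For every fixed initial
probability other than the critical one, our proof shows that the mean-field
process is absorbed in the predicted state within $O(\log N)$ steps, with
probability $1-O(N^{-2})$.
\end{abstract}

\maketitle

\section{Introduction}

In bootstrap percolation, which goes back to Chalupa, Leath and Reich
\cite{CLR}, a random set of vertices is activated, and activity then spreads to
every vertex with sufficiently many active neighbors. Sharp thresholds were
found by Holroyd \cite{Hol} for the square grid and by Janson, {\L}uczak, Turova
and Vallier \cite{JLTV} for the random graph $G_{n,p}$. If active vertices may
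also become inactive, much less is known, and one often turns to mean-field
models such as those of Balister, Bollob\'as and Kozma \cite{BBK}.

A second line of work concerns the effect of random edges on distances.
Bollob\'as and Chung \cite{BC} proved that a cycle with a random matching has
logarithmic diameter. Flaxman and Frieze \cite{FF} obtained a logarithmic bound
for randomly perturbed strongly connected digraphs, under a restriction on the
degrees. They grow sets from two vertices, using random and deterministic edges
alternately, stop at sublinear size, and join the two sets by a further random
edge. Krivelevich, Reichman and Samotij \cite{KRS} treated the union of any
connected graph with $G_{n,c/n}$. Their proof goes through an expansion theorem,
obtained by counting connected sets with small boundary.

Janson, Kozma, Ruszink\'o and Sokolov \cite{JKRS} studied both questions for the
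following graph $\GG$. It contains all edges of the torus grid
$\mathbb Z_N^2=(\mathbb Z/N\mathbb Z)^2$. In addition, each pair of vertices at
grid distance $d\ge2$ is joined, independently, by a \emph{long edge} with
probability
\begin{equation}
p_d=\frac{c}{Nd}.
\end{equation}
Here $c>0$ is fixed and $N$ is large. Their paper has two theorems. The first
states that the diameter is $\Theta(\log N)$. It is deduced from known results
on the size and the diameter of the giant component of $G_{n,p}$. The second
establishes a phase transition for a non-monotone activation process in
mean-field approximation. It rests on four explicit second derivatives, listed
in an appendix, and on a comparison of the random process with a deterministic
orbit.

We prove both theorems in full, by simpler arguments. The upper bound on the
diameter comes from one search and one binomial tail estimate, and no theorem on
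random graphs is used. In the mean-field model, one identity for generating
functions gives both the Poisson limit and the shape of the limiting map. The
random process is then handled by the inequalities of Markov and Chebyshev.

Several ingredients are borrowed. Blocks of bounded size appear in
\cite{AJM,JKRS}, and the alternation of random and deterministic edges in
\cite{BC,FF}. Comparing the number of tests made by a search with the number of
successes in a Bernoulli sequence is the method of Krivelevich and Sudakov
\cite{KS}. The idea of locating the fixed points through log-concavity of the
derivative is from \cite{JKRS}. For neighborhoods of constant size, uniqueness
of the interior fixed point is classical; see \cite{Green} and
\cite[Section~2]{AHS}. Our step on real zeros is a special case of the
Hermite--Poulain theorem, and we include its proof.

Section~\ref{S:graph} deals with the degrees and the diameter.
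Section~\ref{S:process} recalls the activation process, and
Section~\ref{S:mf} treats its mean-field approximation. The two theorems are
numbered as in \cite{JKRS}.

Throughout, $n=N^2$ and $\lambda=4c\ln2$. An event holds \emph{whp} if its
probability tends to $1$ as $N\to\infty$. Constants in $O(\cdot)$ may depend on
the fixed parameters. We write $\E[X;E]$ for the expectation of $X$ times the
indicator of $E$. We use Chernoff's bound in the following form
\cite[Theorem~2.1]{JLR}: a binomial variable $X$ with mean $\mu$ satisfies
$\PP(X\le\mu/2)\le e^{-\mu/8}$.

\section{Properties of $\GG$}\label{S:graph}

\subsection{Degree distribution}

Let $M$ be the number of vertices in the closed neighborhood of a fixed vertex.
Thus $M-5$ counts the long edges at that vertex. The generating functions of $M$
and of $\bar M=5+\Po(\lambda)$ are
\[
g(z)=\E z^M,\qquad \gb(z)=z^5e^{\lambda(z-1)}.
\]

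\begin{lemma}\label{L:deg}
We have $\E M=5+\lambda+O(1/N)$. Moreover, for every fixed $k\ge0$,
$g^{(k)}-\gb^{(k)}=O(1/N)$ uniformly on $[0,1]$.
\end{lemma}

\begin{proof}
The number $m_d$ of vertices at grid distance $d$ from a given vertex is
$4\min(d,N-d)$ for $1\le d\le N$, apart from corrections of size at most $2$ at
$d=N/2$ and $d=N$. Comparing a Riemann sum with its integral, we get
\[
\E M-5=\sum_{d=2}^N m_dp_d
=4c\int_0^1\min\Bigl(1,\frac1y-1\Bigr)\,dy+O(1/N)=\lambda+O(1/N).
\]
Since $p_d\le c/N$, also $\sum_d m_dp_d^2=O(1/N)$. Hence, uniformly for complex
$|z|\le2$,
\[
g(z)=z^5\prod_{d=2}^N\bigl(1+p_d(z-1)\bigr)^{m_d}
=z^5e^{\lambda(z-1)+O(1/N)}=\gb(z)+O(1/N).
\]
Cauchy's estimate gives the same error for the derivatives on $[0,1]$.
\end{proof}

\subsection{The diameter of $\GG$}

\begin{theorem}\label{T:diam}
For every $c>0$ there are constants $C_1,C_2>0$ such that, \emph{whp}, the
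diameter $D$ of $\GG$ satisfies $C_1\log N\le D\le C_2\log N$.
\end{theorem}

\begin{proof}
For large $N$ every expected degree is at most $K=5+\lambda$. Edges are
independent, so the expected number of paths of length $j$ from a given vertex
is at most $K^j$. The ball of radius $r=\lfloor\log_KN\rfloor$ about this vertex
therefore has expected size at most $2K^r\le2N$. By Markov's inequality,
$\PP(D\le r)\le2/N$, which proves the lower bound.

For the upper bound, note that every pair of vertices is an edge with
probability at least $c/n$. We may thus assume that $\GG$ contains a random
graph $R$ distributed as $G_{n,c/n}$. Put
\[
b=\lceil 8/c\rceil,\qquad s=\lceil(32/c)\ln n\rceil,\qquad
T=\lceil\log_2n\rceil .
\]
Take a Hamilton path of the grid and cut it into subpaths, called
\emph{blocks}, each having between $b$ and $2b$ vertices.

Fix a vertex $v$. Mark a union $S_0$ of consecutive blocks with $v\in S_0$ and
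$s\le|S_0|\le s+2b$. Given $S_t$, repeat the following step for as long as
possible:
\begin{quote}
Take the first untested pair $uw$, in some fixed order, with $u\in S_t$ and $w$
unmarked. Test whether $uw$ is an edge of $R$. If it is, mark the whole block of
$w$.
\end{quote}
Let $S_{t+1}$ be the set of all vertices marked when this stops. By induction,
every vertex of $S_t$ is within distance $s+2b(t+1)$ of $v$ in $\GG$.

No pair is tested twice, so the answers may be read off, in order, from an
infinite sequence of independent trials with success probability $c/n$. Let
$X_j$ count the successes among the first $\lceil jn/2\rceil$ trials. Then
$\E X_j\ge cj/2$, and by Chernoff's bound the event
\begin{equation}\label{good}
X_j\ge cj/4\qquad\text{for all }j\ge s
\end{equation}
fails with probability at most $\sum_{j\ge s}e^{-cj/16}=O(n^{-2})$.

Assume \eqref{good}. Suppose that $|S_{t+1}|\le n/2$, and let $j=|S_t|$. By the
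time $S_{t+1}$ is complete, every pair between $S_t$ and the complement of
$S_{t+1}$ has been tested. There are at least $jn/2$ such pairs, so at least
$X_j$ tests have succeeded. Each success marked a new block, and therefore
\[
|S_{t+1}|\ge bX_j\ge2|S_t|.
\]
If $|S_T|\le n/2$, this would give $|S_T|\ge2^T\ge n$. Hence $|S_T|>n/2$.

By a union bound over $v$, with probability $1-O(1/n)$ every ball of radius
$s+2b(T+1)$ contains more than half of the vertices. Any two such balls meet, so
$D\le2s+4b(T+1)=O(\log N)$.
\end{proof}

\section{The activation process}\label{S:process}

Fix an integer $0\le k\le5$ and a probability $p\in[0,1]$. At time $0$ the
vertices are active independently with probability $p$. A vertex is active at
time $t+1$ if and only if its closed neighborhood contains at least $k$ vertices
that are active at time $t$. In particular, activity can be lost.

In the mean-field approximation each vertex draws a fresh degree at every step,
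and its neighbors are taken to be active independently, with probability equal
to the current density $x$. An active vertex then stays active with probability
$f^+(x)$, and an inactive one becomes active with probability $f^-(x)$, where
\[
f^+(x)=\PP\bigl(\Bin(M-1,x)\ge k-1\bigr),\qquad
f^-(x)=\PP\bigl(\Bin(M-1,x)\ge k\bigr).
\]
As in \cite[(5.1)--(5.3)]{JKRS}, the \emph{mean-field density} is the Markov
chain $\rho_t$ given by $n\rho_0=\Bin(n,p)$ and
\begin{equation}\label{chain}
n\rho_{t+1}=\Bin\bigl(n\rho_t,f^+(\rho_t)\bigr)
+\Bin\bigl(n(1-\rho_t),f^-(\rho_t)\bigr),
\end{equation}
the two binomial variables being conditionally independent.

\section{Mean-field approximation}\label{S:mf}

In this section we also allow $c=\lambda=0$, in which case Lemma~\ref{L:deg} is
trivial.

\subsection{Basic identities}

Let $1\le k\le5$. Given $\rho_t=x$, the mean of $\rho_{t+1}$ is
\[
f(x)=xf^+(x)+(1-x)f^-(x)=\PP\bigl(\Bin(M,x)\ge k\bigr).
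\]
Define likewise $\ff(x)=\ff_k(x)=\PP(\Bin(\bar M,x)\ge k)$. Both maps fix $0$
and $1$, because $M,\bar M\ge5$. In particular, $0$ and $1$ are absorbing states
of the chain.

We have
\[
\PP\bigl(\Bin(M,x)=j\bigr)=\E\Bigl[\binom Mj x^j(1-x)^{M-j}\Bigr]
=\frac{x^j}{j!}\,g^{(j)}(1-x).
\]
The sum of these terms over $j<k$ is $1-f(x)$, and its derivative telescopes.
The same holds for $\bar M$, so
\begin{equation}\label{deriv}
f'(x)=\frac{x^{k-1}}{(k-1)!}\,g^{(k)}(1-x),\qquad
\ff'(x)=\frac{x^{k-1}}{(k-1)!}\,\gb^{(k)}(1-x).
\end{equation}
By Lemma~\ref{L:deg}, $f'-\ff'=O(1/N)$ uniformly on $[0,1]$. Integrating from
either endpoint gives
\begin{equation}\label{approx}
|f(x)-\ff(x)|\le O(1/N)\cdot\min(x,1-x),\qquad 0\le x\le1.
\end{equation}

\subsection{Derivation of the critical probability}

\begin{proposition}\label{P:shape}
Let $1\le k\le5$ and $\lambda\ge0$. There is $p_c\in[0,1]$ such that
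\begin{equation}\label{ratios}
\frac{\ff(x)}{x}<1\quad\text{on }[0,p_c),\qquad
\frac{1-\ff(x)}{1-x}<1\quad\text{on }(p_c,1],
\end{equation}
where the ratios are extended by continuity to $0$ and $1$. For $k=1$ we have
$p_c=0$. For $k=5$ and $\lambda\le\ln5$ we have $p_c=1$. In all other cases
$p_c$ is the unique fixed point $x_k(\lambda)$ of $\ff$ in $(0,1)$, and
$\ff'(p_c)>1$.
\end{proposition}

\begin{proof}
For $k=1$ the second ratio equals $(1-x)^4e^{-\lambda x}$, and the claim
follows. Let $k\ge2$.

Write $\gb^{(j)}(z)=e^{\lambda(z-1)}Q_j(z)$, so that $Q_0=z^5$ and
$Q_{j+1}=\lambda Q_j+Q_j'$. The polynomials $Q_0,\dots,Q_5$ have nonnegative
coefficients, and $\deg Q_j\ge5-j$. They have only real zeros. Indeed, if
$j\le4$ and the zeros $r_i$ of $Q_j$ are real, then
\[
\frac{Q_{j+1}(z)}{Q_j(z)}=\lambda+\sum_i\frac1{z-r_i}
\]
has nonzero imaginary part whenever $z$ does. Thus \eqref{deriv} takes the form
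\[
\ff'(x)=A\,x^{k-1}e^{-\lambda x}\prod_i(1-x+a_i),\qquad A>0,\quad a_i\ge0.
\]
Each factor is log-concave on $(0,1)$, and hence so is $\ff'$.

Now $\ff'(0)=0$ and $\int_0^1\ff'=1$. By log-concavity, the set
$\{x\in(0,1):\ff'(x)>1\}$ is therefore a nonempty interval $(\alpha,\beta)$ with
$\alpha>0$, and $\ff'<1$ outside $[\alpha,\beta]$. So $\ff(x)-x$, which vanishes
at $0$ and $1$, strictly decreases on $[0,\alpha]$, strictly increases on
$[\alpha,\beta]$, and strictly decreases on $[\beta,1]$.

By \eqref{deriv}, $\ff'(1)$ equals $0$ for $k\le4$ and $5e^{-\lambda}$ for
$k=5$. If $k=5$ and $\lambda\le\ln5$, then $\ff'(1)\ge1$, so $\beta=1$ and
$\ff(x)<x$ on $(0,1)$. Otherwise $\ff'(1)<1$, so $\beta<1$. Then $\ff(x)-x$ has
exactly one zero in $(0,1)$. This zero lies in $(\alpha,\beta)$, and the sign
changes there from negative to positive. This proves \eqref{ratios}, since the
values of the ratios at the endpoints are $\ff'(0)$ and $\ff'(1)$.
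\end{proof}

\begin{theorem}\label{T:mf}
Fix $0\le k\le5$, $\lambda\ge0$ and $p\in[0,1]$, and define $p_c$ as follows:
\begin{itemize}
\item[(i)] for $k=0$, $p_c=0$;
\item[(ii)] for $k=1$, $p_c=0$;
\item[(iii)] for $k=2,3,4$, $p_c=x_k(\lambda)$, the unique solution of
$\ff_k(x)=x$ in $(0,1)$;
\item[(iv)] for $k=5$, $p_c=x_5(\lambda)$ if $\lambda>\ln5$, and $p_c=1$ if
$\lambda\le\ln5$.
\end{itemize}
In the mean-field process \eqref{chain}, \emph{whp} all vertices are eventually
active if $p>p_c$, and \emph{whp} all vertices are eventually inactive if
$p<p_c$. In both cases this state is reached within $O(\log N)$ steps with
probability $1-O(N^{-2})$. For $k=0$ all vertices are active from time $1$ on,
whatever the value of $p$.
\end{theorem}

\begin{proof}
For $k=0$ we have $f^+=f^-=1$, and the claim is immediate. Let $k\ge1$.

Suppose that $p<p_c$, and fix $a\in(p,p_c)$. By \eqref{ratios}, the maximum of
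$\ff(x)/x$ on $[0,a]$ is less than $1$. By \eqref{approx}, there is therefore a
constant $\theta\in(0,1)$ such that, for all large $N$,
\[
p\le\theta a\qquad\text{and}\qquad f(x)\le\theta x\quad\text{for }0\le x\le a.
\]

Put $\mu_0=p$ and $\mu_t=f(\rho_{t-1})$ for $t\ge1$. Given the past, $n\rho_t$
is a sum of independent indicators, so $\rho_t$ has conditional mean $\mu_t$ and
conditional variance at most $\mu_t/n$. Let $E_t$ be the event that
$\rho_i\le a$ for all $0\le i<t$. For $t\ge1$ we have $E_t\subseteq E_{t-1}$,
and $\mu_t\le\theta\rho_{t-1}$ on $E_t$. By induction,
\[
\E[\rho_t;E_t]=\E[\mu_t;E_t]\le\theta^t,\qquad t\ge0.
\]
Also $\mu_t\le\theta a$ on $E_t$, so Chebyshev's inequality, applied
conditionally on the past, gives
\[
\PP(E_t\setminus E_{t+1})\le\frac{\E[\mu_t;E_t]}{n(1-\theta)^2a^2}
\le\frac{\theta^t}{n(1-\theta)^2a^2}.
\]
Since $n\rho_t$ is a nonnegative integer, it follows that
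\[
\PP(\rho_t\ne0)\le n\,\E[\rho_t;E_t]+\sum_{i<t}\PP(E_i\setminus E_{i+1})
\le n\theta^t+\frac1{n(1-\theta)^3a^2}.
\]
For $t=\lceil2\ln n/\ln(1/\theta)\rceil$ this is $O(1/n)$, and the state $0$ is
absorbing.

If $p>p_c$, apply the same argument to $1-\rho_t$, with $1-p$ and $1-p_c$ in
place of $p$ and $p_c$. Given the past, $n(1-\rho_t)$ is again a sum of
independent indicators. The mean map is now $x\mapsto1-f(1-x)$, and the constant
$\theta$ is supplied by \eqref{approx} and the second half of \eqref{ratios}.
\end{proof}

The further information on $p_c$ given in \cite{JKRS} also follows.

\begin{corollary}
Let $2\le k\le5$ and $\lambda\ge0$ be fixed, with $\lambda>\ln5$ if $k=5$. Then
$f$ has a fixed point within $O(1/N)$ of $x_k(\lambda)$. For $k=2,3,4$ the
function $x_k(\lambda)$ is non-increasing in $\lambda$, with
$x_2(0)\approx0.131$, $x_3(0)=1/2$ and $x_4(0)=1-x_2(0)$.
\end{corollary}

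\begin{proof}
By \eqref{approx} and $\ff'(x_k(\lambda))>1$, the function $f(x)-x$ has opposite
signs at the points $x_k(\lambda)\pm C/N$, for a large constant $C$ and all
large $N$. Next, $\ff(x)$ is non-decreasing in $\lambda$, so the interval
$(0,x_k(\lambda))$ on which $\ff(x)<x$ can only shrink as $\lambda$ grows. For
$\lambda=0$ we have $\ff_{6-k}(x)=1-\ff_k(1-x)$, and $x_2(0)$ is the root of
$(1-x)^3(1+4x)=1$ in $(0,1)$.
\end{proof}

\section{Discussion and Conclusions}

In the proof of Theorem~\ref{T:diam} the search tests only pairs that lead to an
unmarked block. No success is wasted, so there are no overlaps to estimate, and
the same inequality applies from size $\log n$ up to size $n/2$. This is why
neither a giant component nor a final joining step is needed.

The upper bound uses the grid edges only through a Hamilton path. The vertices
of any connected graph can be listed so that consecutive ones are at distance at
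most $3$ \cite{Kar}. With such a list in place of the path, our distance bounds
grow by a factor of at most $3$. The same proof therefore gives
\cite[Theorem~4]{KRS}: for fixed $c>0$, the union of any connected graph on $n$
vertices with $G_{n,c/n}$ has diameter $O(\log n)$, \emph{whp}.

In the mean-field part, the factorization of $\ff'$ replaces the appendix of
\cite{JKRS}. The proof of absorption in \cite{JKRS} is written out for $p<p_c$
and uses quadratic convergence to the fixed point $0$. Ours needs only linear
contraction, because the variances are summable along with the means. It
therefore applies without change to $k=5$ and $p>p_c$, where
$\ff'(1)=5e^{-\lambda}>0$ and the convergence is not quadratic.

As in \cite{JKRS}, Theorem~\ref{T:mf} concerns the chain \eqref{chain}. The
conjectures made there on the limiting density of the process on the graph
itself are not addressed here.

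\end{document}
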